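# Two-sided bounds on the iteration number for stability of the warm-started continuation/GMRES method

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, the number $k$ of GMRES iterations per sample that stabilizes the warm-started continuation/GMRES method is bounded from both sides. The bounds concern the unforced error equation of a linear-quadratic problem, and they hold for each nonsingular symmetric Jacobian individually. Let $k^*$ be the least iteration number for which the worst-case relative residual of GMRES is below $3/5$. With the usual gain $\zeta\Delta t=1$, the error equation is exponentially stable for every $k\ge k^*$. It has an exponentially growing solution whenever $4\le k<k^*/2$, or $2\le k<k^*/2$ if the Jacobian is positive definite. Over positive definite Jacobians with a large condition number $\kappa$, the largest unstable $k$ lies between $0.44\sqrt\kappa$ and $0.55\sqrt\kappa$. Every other fixed gain in $(0,2)$ gives the same order. Closed-loop examples are also constructed in which an arbitrarily small set-point change causes divergence.

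*Keywords:* Receding horizon control; Continuation method; GMRES; Warm start; Lower bound

## 1. Introduction

The continuation/GMRES method (C/GMRES) of Ohtsuka (2004) is a real-time algorithm for receding horizon control. It updates the control sequence by solving one linear equation per sample. That equation receives only $k$ iterations of GMRES, started from the solution at the previous sample. The method is fast because this warm start appears to permit a very small $k$; the original simulations use $k=2$ and $k=4$.

The error analysis of the method asks for much more. It assumes that GMRES always reduces the residual by a factor $\eta$, and its condition (13) implies $\eta<1/\kappa$, where $\kappa$ is the condition number of the Jacobian (Ohtsuka, 2004, Theorem 7). Guaranteeing this for all positive definite Jacobians and all residuals takes on the order of $\sqrt\kappa\log\kappa$ iterations. The question addressed here is how far this requirement can be lowered.

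Later analyses give sufficient conditions for stability. Liao-McPherson, Nicotra, and Kolmanovsky (2020) and Zanelli, Tran-Dinh, and Diehl (2021) treat a plant coupled with a contractive optimizer. Shima, Ito, and Miyano (2024) treat the continuation method in continuous time with exact linear solves. Knyazev, Fujii, and Malyshev (2015) exploit the symmetry of the Jacobian and reduce $k$ by preconditioning. In implicit time stepping, Botchev, Sleijpen, and van der Vorst (1999) fix the number of minimal residual iterations and maintain stability by controlling the step size. To our knowledge, no necessary condition on $k$ has been given for C/GMRES.

In this paper, the requirement $\eta<1/\kappa$ is replaced by a constant bound on the worst-case residual reduction. The main result is a converse for linear-quadratic problems. For $k\ge4$, or $k\ge2$ in the positive definite case, a constant reduction is also necessary for stability of the unforced error equation. This holds for every nonsingular symmetric Jacobian and every fixed gain in $(0,2)$. For $\zeta\Delta t=1$, the necessary and sufficient iteration numbers differ by at most a factor of two. The sampling period does not enter the error equation except through the gain, so faster sampling at the same gain does not help.

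The construction starts from the two-cycles of restarted Krylov methods on $k+1$ eigenvalues, due to Forsythe (1968); see Baker, Jessup, and Manteuffel (2005) for GMRES and Colbrook, Stepaniants, and Townsend (2026) for the current theory. The residual norm cannot grow in those iterations. The new element is an eigencomponent that forces an accurate solve at a prescribed sample, after several poor ones. Short cycles have also been used against momentum methods on nonquadratic functions (Lessard, Recht, & Packard, 2016). The sufficient condition uses a frequency-domain argument in the manner of Megretski and Rantzer (1997).

Section 2 derives the error equation, and Section 3 states the results. An example in integers is given in Section 4, and conclusions in Section 5. The proofs are in the Appendices.

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced norm, and arithmetic is exact. The set of real polynomials $\pi$ of degree at most $k$ with $\pi(0)=1$ is denoted by $\mathcal P_k$.

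## 2. Continuation/GMRES method

### 2.1. Error equation

The optimality condition of the discretized control problem is an equation $F(U,x,t)=0$, where $x$ is the state and $U$ collects the inputs and multipliers over $N$ steps of the horizon. Up to a scalar factor, $F$ is the gradient of a Lagrangian with respect to $U$, so $F_U$ is symmetric. It is positive definite for an unconstrained strongly convex problem, and indefinite when there are equality constraints.

C/GMRES imposes $\dot F=-\zeta F$. At time $t_l=l\Delta t$, it applies $k$ iterations of GMRES to

$$F_U\dot U_l=-\zeta F_l-F_x\,\Delta x_l/\Delta t-F_t,\qquad \Delta x_l:=x_{l+1}-x_l,$$

with the initial guess $\dot U_{l-1}$. It then sets $U_{l+1}=U_l+\Delta U_l$ with $\Delta U_l:=\dot U_l\Delta t$. Derivatives are replaced by forward differences with a step $h$, and the input is held between samples. GMRES stops early if its residual vanishes. We write

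$$\theta:=\zeta\Delta t\in(0,2),\qquad a:=1-\theta,$$

and call $\theta$ the gain. Ohtsuka (2004) recommends $\theta=1$.

For a nonsingular matrix $A$, let $G(Y)=G(A,Y)$ be the shortest vector of the form $\pi(A)Y$ with $\pi\in\mathcal P_k$. This is the residual that GMRES returns from the initial residual $Y$.

For a linear system with a quadratic performance index, linear constraints and a fixed horizon, we have

$$F(U,x,t)=AU+Dx+b(t).\tag{1}$$

Let $Y_l$ be the initial residual multiplied by $-\Delta t$. While $b$ is constant, the forward differences are exact, and the algorithm reads

$$Y_l=\theta F_l+A\Delta U_{l-1}+D\Delta x_l,\qquad A\Delta U_l=A\Delta U_{l-1}-Y_l+G(Y_l).\tag{2}$$

Since $F_{l+1}-F_l=A\Delta U_l+D\Delta x_l$, it follows that

$$F_{l+1}=aF_l+G(Y_l),\qquad Y_l=(1+\theta)F_l-F_{l-1}+D(\Delta x_l-\Delta x_{l-1}).\tag{3}$$

The plant enters only through its second difference. The unforced error equation is

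$$F_{l+1}=aF_l+G\big((1+\theta)F_l-F_{l-1}\big).\tag{4}$$

It is exact when the state is at rest or moves at a constant rate, and also when $D=0$.

We call (4) *stable* if there are $c>0$ and $r<1$ such that every solution satisfies $\|F_l\|\le cr^l(\|F_0\|+\|F_{-1}\|)$. We call it *divergent* if some solution satisfies $\limsup_l\|F_l\|^{1/l}>1$. By homogeneity, such a solution can start arbitrarily close to zero.

### 2.2. Worst-case residual reduction

For symmetric $A$, define

$$\eta_k(A):=\min_{\pi\in\mathcal P_k}\|\pi(A)\|.$$

This number equals $\max_{Y\ne0}\|G(Y)\|/\|Y\|$ (Greenbaum, 1979; Liesen & Tichý, 2004). It is therefore the least $\eta$ for which Assumption 6 of Ohtsuka (2004) holds for all initial residuals. It is nonincreasing in $k$, and squaring a polynomial gives $\eta_{2k}\le\eta_k^2$. The polynomial $1-\lambda^2/\|A\|^2$ shows that $\eta_k<1$ for $k\ge2$.

## 3. Error analysis

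### 3.1. Assumptions

**Assumption 1.** $F$ has the form (1), and $A$ is symmetric and nonsingular.

**Assumption 2.** Either $k\ge4$, or $A$ is positive definite and $k\ge2$.

Assumption 2 is used only for divergence. The sufficient condition involves the constants

$$q_-:=\frac{2-\theta}{2+\theta},\qquad q_+:=\frac{1+\sqrt{1-a^2}}{1+\sqrt{1-a^2}+\theta},\qquad \eta_-(\theta):=\frac{q_++q_-}{2-q_++q_-}.$$

In particular, $\eta_-(1)=3/5$.

### 3.2. Main result

**Theorem 3.** *Let $0<\theta<2$, and let Assumption 1 hold.*

(a) *If $\eta_k(A)\le\eta<\eta_-(\theta)$, then (4) is stable, with $c$ and $r$ depending only on $\theta$ and $\eta$.*

(b) *There is a constant $\eta_+(\theta)<1$, depending only on $\theta$, such that (4) is divergent whenever Assumption 2 holds and $\eta_k(A)>\eta_+(\theta)$.*

(c) *One can take $\eta_+(1)=13/17$.*

Part (b) requires no special structure of the spectrum. Consequently, the sufficient condition is nearly necessary for each individual Jacobian.

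**Corollary 4.** *Let $\theta=1$, let Assumption 1 hold, and let $k^*$ be the least $k$ with $\eta_k(A)<3/5$. Then (4) is stable for every $k\ge k^*$. It is divergent for every $k<k^*/2$ that satisfies Assumption 2.*

Indeed, $2k<k^*$ implies $\eta_k^2\ge\eta_{2k}\ge3/5>(13/17)^2$. In terms of the condition number, the result is as follows.

**Corollary 5.** *Let $\theta=1$, and let $\kappa$ be sufficiently large. Consider symmetric matrices with $\|A\|\|A^{-1}\|\le\kappa$.*

(a) *If $k\ge0.55\sqrt\kappa$, then (4) is stable for every positive definite $A$. If $2\le k\le\lceil0.44\sqrt\kappa\rceil$, it is divergent for some positive definite $A$.*

(b) *If $k\ge1.1\kappa$, then (4) is stable for every $A$. If $4\le k\le0.88\kappa$, it is divergent for some indefinite $A$.*

*For any other fixed $\theta\in(0,2)$, both statements hold with other positive constants.*

Thus the logarithm in the original requirement can be removed, but the factor $\sqrt\kappa$ cannot. This factor is a cost of the warm start. With a cold start, $\theta=1$ and the state at rest, the error obeys $F_{l+1}=G(F_l)$ and decays for every $k\ge2$.

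The mechanism of divergence is simple. While GMRES makes little progress, the warm start keeps $U$ moving at a nearly constant rate, so $F$ passes through zero and overshoots. An accurate solve then reverses the motion. Its larger correction becomes the next initial guess and causes a larger overshoot.

### 3.3. Closed-loop and nonlinear problems

The divergence can survive feedback and exact initialization. For positive definite $A$, consider the plant $\dot x=u$ with horizon $T=1/2$ and the terminal and stage costs

$$\varphi=\tfrac12(x-x_f)^{\mathrm T}A(x-x_f),\qquad L=\tfrac14u^{\mathrm T}Au,\tag{5}$$

where $x_f(t)$ is the set point used at time $t$. The exact receding horizon law is $u=x_f-x$, which is exponentially stabilizing.

**Theorem 6.** *For each $\theta\in(0,2)$ there are $\eta_c<1$ and $\Delta t_c>0$ with the following property. Let $A$ be positive definite, $k\ge2$, $\eta_k(A)>\eta_c$ and $0<h<\Delta t\le\Delta t_c$. Apply C/GMRES to (5), with any $N$, from $x_0=0$, $U_0=0$ and $\dot U_{-1}=0$. Then there is a smooth set point, zero at $t=0$ and constant for $t\ge3\Delta t$, such that every nonzero multiple of it gives $\limsup_l\|x_l\|^{1/l}>1$.*

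The sufficient condition extends to nonlinear problems. Put $Z_l:=\|F_l\|+\|\Delta U_{l-1}\|$.

**Proposition 7.** *Let the derivative of $F$ be bounded by $M$ and be $K$-Lipschitz within unit distance of each iterate $(U_l,x_l,t_l)$. At each iterate, let $F_U$ be symmetric with $\|F_U^{-1}\|\le M$ and $\eta_k(F_U)\le\eta<\eta_-(\theta)$, and let $\|\Delta x_l\|\le M\Delta t$. Then there are $\delta,c>0$ and $r<1$ such that $0<h\le\Delta t\le\delta$ and $Z_0\le\delta$ imply*

$$Z_l\le c(r^lZ_0+\Delta t)\qquad(l\ge0).$$

*The constants depend only on $\theta,\eta,k,M,K$ and the dimension of $U$.*

## 4. Numerical example

The following example can be checked by hand. Let $\theta=1$, $k=2$ and

$$A=\begin{bmatrix}10&-15&0\\-15&25&-5\\0&-5&54\end{bmatrix}.$$

The eigenvalues are $17\pm\sqrt{269}$ and $55$, so $A$ is positive definite with $\kappa\approx92$. Put $e=(1,0,0)^{\mathrm T}$ and $n=(3,2,1)^{\mathrm T}$.

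The orthogonal complement of $\{Ae,A^2e\}$ is spanned by $n$, and that of $\{An,A^2n\}$ is spanned by $e$. Hence $G(14e)=3n$ and $G(n)=3e$. The vector $(-27,6,3)^{\mathrm T}$ is annihilated by $A^2-34A+20I$, so $G$ maps it to zero. Table 1 follows.

**Table 1.** A solution of (4)

| $l$ | $F_l$ | $Y_l=2F_l-F_{l-1}$ | Relative residual |
|---|---|---|---|
| $-1$ | $(14,0,0)$ | | |
| $0$ | $(0,0,0)$ | $(-14,0,0)$ | $3/\sqrt{14}$ |
| $1$ | $(-9,-6,-3)$ | $(-18,-12,-6)$ | $3/\sqrt{14}$ |
| $2$ | $(-18,0,0)$ | $(-27,6,3)$ | $0$ |
| $3$ | $(0,0,0)$ | $(18,0,0)$ | $3/\sqrt{14}$ |

Since $(F_2,F_3)=-\frac97(F_{-1},F_0)$, the error grows by a factor of $9/7$ every three samples. This happens although every solve reduces its residual by more than 19% and every third solve is exact.

## 5. Conclusions

For linear-quadratic problems satisfying Assumption 2, a fixed worst-case residual reduction has been shown to be necessary for stability of the unforced error equation of warm-started C/GMRES. A stronger fixed reduction is sufficient. With the usual gain, the two conditions determine the iteration number within a factor of two for each Jacobian.

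The growing solutions are particular ones, and we do not claim that they attract nearby solutions. They rule out a stability guarantee but are consistent with successful simulations at small $k$. We have not determined the best threshold between $3/5$ and $13/17$, or an explicit $\eta_+(\theta)$ for $\theta\ne1$. The iteration numbers excluded by Assumption 2, in particular $k=1$ for positive definite Jacobians, are not settled here.

## Appendix A. Properties of GMRES

**Lemma A.1.** *Let $A$ be nonsingular.*

(i) *$\|G(Y)\|^2=\langle G(Y),q(A)Y\rangle$ for every $q\in\mathcal P_k$.*

(ii) *$G$ is continuous in $(A,Y)$, and $G(tY)=tG(Y)$ for real $t$.*

(iii) *If $A$ is symmetric and $k\ge2$, the map $Y\mapsto Y-G(Y)$ is onto.*

**Proof.** $G(Y)$ is the projection of $Y$ onto the orthogonal complement of $\operatorname{span}\{AY,\dots,A^kY\}$. This gives (i) and homogeneity. It also gives continuity wherever these $k$ vectors are independent. Where they are dependent, some $\pi\in\mathcal P_k$ has $\pi(A)Y=0$, and continuity follows from $\|G(A',Y')\|\le\|\pi(A')Y'\|$.

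By (i), $\langle Y-G(Y),Y\rangle\ge(1-\eta_k^2)\|Y\|^2$. A continuous coercive map of a Euclidean space is onto, by Brouwer's theorem. This proves (iii). □

Now let $A$ be symmetric. For distinct eigenvalues $\lambda_0<\dots<\lambda_k$, called nodes, choose unit eigenvectors $v_j$ and put

$$\omega_j:=\prod_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j},\qquad \Lambda:=\sum_j|\omega_j|.$$

Lagrange interpolation gives

$$\sum_j\omega_j\pi(\lambda_j)=\pi(0)\qquad(\deg\pi\le k).\tag{A.1}$$

On each side of the origin, the $\omega_j$ alternate in sign, starting with a positive value at the nearest node. We divide the nodes into three classes:

- Class 0 contains the nearest node on each side that has nodes.
- Class 1 contains the nodes with $\omega_j<0$.
- Class 2 contains the remaining nodes, which have $\omega_j>0$.

Let $\beta_i$ be the sum of $|\omega_j|$ over class $i$. The first statement below is the known formula for the worst-case residual (Greenbaum, 1979; Liesen & Tichý, 2004).

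**Lemma A.2.** *If $A$ has at least $k+1$ distinct eigenvalues, then $\eta_k(A)$ is the maximum of $1/\Lambda$ over all choices of nodes. Otherwise it is zero. Under Assumption 2, every choice of nodes satisfies*

$$\beta_0\ge1,\qquad\beta_2>0,\qquad(\beta_0-1)+\beta_2=\beta_1=(\Lambda-1)/2.\tag{A.2}$$

**Proof.** With at most $k$ distinct eigenvalues, some $\pi\in\mathcal P_k$ annihilates $A$. On $k+1$ nodes, (A.1) shows that $\min_{\pi\in\mathcal P_k}\max_j|\pi(\lambda_j)|=1/\Lambda$. Helly's theorem, applied to the convex sets $\{\pi:|\pi(\lambda)|\le t\}$ in the $k$-dimensional affine space $\mathcal P_k$, gives the formula.

Assumption 2 places three nodes on one side of the origin, so $\beta_2>0$. If all nodes lie on one side, every factor of the nearest weight exceeds one, so $\beta_0\ge1$. Otherwise $\beta_0\ge1$ follows from the inequality of Erdős and Turán (1940): between two adjacent nodes, the sum of their Lagrange basis polynomials is at least one. The equalities follow from $\beta_0-\beta_1+\beta_2=1$ and $\beta_0+\beta_1+\beta_2=\Lambda$. □

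**Lemma A.3.** *Let $Y=\sum_jy_jv_j$. Suppose that real numbers $p_j$ and $C$ satisfy $\sum_j\omega_jp_j=1$ and $y_j^2p_j=C\omega_j$ for all $j$. Then $G(Y)=\sum_jp_jy_jv_j$.*

**Proof.** By (A.1), the polynomial $\pi$ interpolating the $p_j$ belongs to $\mathcal P_k$. For $1\le i\le k$, we have $\langle\pi(A)Y,A^iY\rangle=C\sum_j\omega_j\lambda_j^i=0$. □

## Appendix B. Proof of the main result

### B.1. Stability

**Proof of Theorem 3(a).** Put $S_l:=G(Y_l)$. In (4), the sequence $Y$ is obtained from $S$ by the stable causal filter

$$\Gamma(z)=\frac{(1+\theta)z-1}{z(z-a)}=1-\frac{(z-1)^2}{z(z-a)},$$

plus an exponentially decaying response to $(F_{-1},F_0)$. For $|z|=1$, put $u=1-\operatorname{Re}z$ and $v=\operatorname{Re}z-a$, so that $u+v=\theta$. Then

$$\operatorname{Re}\Gamma=1+\frac{2uv}{d},\qquad d:=|z-a|^2=(1+a)u+(1-a)v.$$

If $u,v>0$, the Cauchy–Schwarz inequality gives

$$\frac d{uv}\ge\frac{(\sqrt{1+a}+\sqrt{1-a})^2}{\theta}.$$

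Otherwise $uv\le0$. In both cases $\operatorname{Re}\Gamma\le1/q_+$.

Next, the function $(2-\theta)u(u-\theta)-2d$ is convex in $u$, negative at $u=0$ and zero at $u=2$. It is therefore nonpositive on $[0,2]$, which means that $\operatorname{Re}\Gamma\ge-1/q_-$.

Take $\pi\in\mathcal P_k$ with $\|\pi(A)\|\le\eta$. Put $q_0=(q_+-q_-)/2$ and $q=q_0+(1-q_0)\pi\in\mathcal P_k$. Since $\eta<\eta_-$, the eigenvalues of $q(A)$ lie in a compact subinterval of $(-q_-,q_+)$. Hence there is $\epsilon=\epsilon(\theta,\eta)>0$ such that $q(\lambda)\operatorname{Re}\Gamma(z)\le1-\epsilon$ for all eigenvalues $\lambda$ and all $|z|=1$.

Let $X_l^2:=\|F_l\|^2+\|F_{l-1}\|^2$. Truncate $S$ after any index, and let $s$ be the $\ell^2$ norm of the truncation. Lemma A.1(i) and Parseval's identity in each eigencomponent give

$$s^2=\sum_l\langle S_l,q(A)Y_l\rangle\le(1-\epsilon)s^2+c_1sX_0.$$

Thus $s\le c_1X_0/\epsilon$. Since $|a|<1$, it follows that $\sum_{l\ge0}X_l^2\le c_2X_0^2$, where $c_1$ and $c_2$ depend only on $\theta$ and $\eta$.

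The same bound holds from every starting time. The tails $R_l:=\sum_{j\ge l}X_j^2$ therefore satisfy $R_l\le c_2(R_l-R_{l+1})$ and decay geometrically. □

### B.2. A cycle of length three

**Lemma B.1.** *Let $\theta=1$. Suppose that a choice of nodes has $\Lambda<2$ and a weight $\omega_j=w>0$ such that*

$$\Lambda^2+w(9/2-2\Lambda)<2.\tag{B.1}$$

*Then (4) is divergent.*

**Proof.** Put

$$\tau:=\frac{1-w/4}{\Lambda^2-2\Lambda w+4w}.$$

Condition (B.1) is equivalent to $\tau>1/2$. Define

$$q_j:=\frac14,\qquad q_i:=\operatorname{sgn}(\omega_i)\frac{1-w/4}{\Lambda-w}\quad(i\ne j),$$

and let $p_i:=\tau/q_i$ for all $i$. Then $\sum_i\omega_iq_i=1$, and

$$\sum_i\omega_ip_i=\tau\Big(4w+\frac{(\Lambda-w)^2}{1-w/4}\Big)=1.$$

Let $y_i:=\sqrt{\omega_i/p_i}$, $V:=\sum_iy_iv_i$ and $W:=\sum_ip_iy_iv_i$. We have $y_i^2p_i=\omega_i$ and $(p_iy_i)^2q_i=\tau\omega_i$. Lemma A.3 gives $G(V)=W$ and $G(W)=\tau V$.

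Starting from $(F_{-1},F_0)=(V,0)$, we obtain $F_1=-W$, $F_2=-2\tau V$ and $Y_2=W-4\tau V$. The $j$th component of $Y_2$ vanishes because $p_j=4\tau$. Hence $Y_2$ involves at most $k$ eigenvalues, and $F_3=0$. Therefore $(F_2,F_3)=-2\tau(F_{-1},F_0)$, with $2\tau>1$. □

**Proof of Theorem 3(c).** By Lemma A.2, choose nodes with $\Lambda=1/\eta_k(A)<17/13$. A node of class 2 has $0<w\le(\Lambda-1)/2$. The left side of (B.1) is then at most $(13\Lambda-9)/4<2$. □

### B.3. Cycles for an arbitrary gain

Put $m:=1+\theta$. Let $P=5$ if $\theta\ge1$. Otherwise, fix an integer $P\ge5$ with $\theta P>2$.

A *segment* consists of real numbers $f_0,\dots,f_P$, $y_0,\dots,y_P$, $s_0,\dots,s_{P-1}$ and $\mu\ne0$ such that $y_P=\mu y_0$ and

$$f_{l+1}=af_l+s_l,\qquad y_{l+1}=ms_l-\theta^2f_l\qquad(0\le l<P).\tag{B.2}$$

The equivalent backward form is

$$f_{l-1}=mf_l-y_l,\qquad s_{l-1}=\theta^2f_l+ay_l.\tag{B.3}$$

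A segment is *closed* if also $f_P=\mu f_0$. A closed segment extends to a solution of (B.2) for all integers $l$, with multiplication by $\mu$ in each period.

We use one segment for each class of nodes, indicated by a superscript $i=0,1,2$. With the signs $(\sigma_0,\sigma_1,\sigma_2)=(1,-1,1)$ and parameters $e=(e^i_l)\in\mathbb R^{3P}$, consider the equations

$$s^i_ly^i_l=\sigma_i(s^0_l)^2+e^i_l\qquad(0\le l<P).\tag{B.4}$$

**Lemma B.2.** *There is a compact box $\mathcal B=[-\epsilon,\epsilon]^{3P}\times I_1\times I_2$, with $\epsilon>0$, and there are three segments depending continuously on $(e,z_1,z_2)\in\mathcal B$, with the following properties.*

(i) *They satisfy (B.4), and $|\mu^0|=|\mu^1|=|\mu^2|>1$.*

(ii) *Segment 0 is closed. For $i=1,2$, the gap $f^i_P-\mu^if^i_0$ is positive on one of the two faces $z_i\in\partial I_i$ and negative on the other.*

(iii) *$s^0_l\ne0$ for $1\le l<P$, and $s_0\ne0$ in segment 2.*

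**Proof.** We first take $e=0$ and omit superscripts.

*Segment 0.* Let $f_0=1$, $s_0=0$, and $s_l=y_l$ for $1\le l<P$. Then (B.2) gives $f_l=1-\theta l$ and $y_l=-\theta^2l$ for $1\le l\le P$. The segment is closed with $\mu=-\rho$ and $y_0=y_P/\mu$, where $\rho:=\theta P-1>1$. Put $c_l:=\theta^4l^2$.

For the other two segments, we solve $s_ly_l=\sigma_izc_l$ with a parameter $z>0$. Dividing all of $f,y,s$ by $\sqrt z$ afterwards gives (B.4).

*Segment 2.* Take $\mu=\rho$, $f_P=1$ and $y_P=y_0=0$. Run (B.3) with $y_l=zc_l/s_l$ for $l=P-1,\dots,1$. Then

$$f_0=m^P-\sum_{l=1}^{P-1}m^{l-1}y_l.$$

At $z=0$, all $s_l$ are positive. Let $[0,\bar z)$ be the maximal interval on which $s_1,\dots,s_{P-1}$ are positive. On it, all $y_l\ge0$.

As $z\uparrow\bar z$, some $y_l$ tends to $+\infty$. If $\bar z=\infty$, this holds for $l=P-1$. Otherwise it holds for the largest $l$ with $s_l(\bar z)=0$. Hence $f_0$ runs from $m^P>1$ to $-\infty$.

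Choose a compact interval $I_2\subset(0,\bar z)$ on which $f_0>0$ and at whose ends $1-\rho f_0$ has opposite signs. On this interval, $s_0=(y_1+\theta^2f_0)/m>0$.

*Segment 1 for $a>0$.* Use the same terminal data and $\mu=\rho$, now with $y_l=-zc_l/s_l$. Let $[0,\bar z)$ be the maximal interval on which $s_2,\dots,s_{P-1}$ are positive. It is bounded, because $s_{P-2}$ is affine in $z$ with a negative slope. On it, $y_2,\dots,y_P\le0$ and $f_1,\dots,f_P>0$.

Let $j\ge2$ be the largest index with $s_j(\bar z)=0$. As $z\uparrow\bar z$, $f_j$ stays bounded and $y_j\to-\infty$, so $s_{j-1}\to-\infty$. This forces $j=2$. Thus $s_1\to-\infty$, $f_1\to+\infty$ and $y_1\to0$, which gives $f_0\to+\infty$.

Since $s_1>0$ at $z=0$, it has a last zero $z'<\bar z$. On $(z',\bar z)$ we have $s_1<0$, $y_1>0$ and $s_0=\theta^2f_1+ay_1>0$. As $z\downarrow z'$, we have $y_1\to+\infty$ and $f_0\to-\infty$. Choose a compact interval $I_1\subset(z',\bar z)$ at whose ends $1-\rho f_0$ has opposite signs.

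*Segment 1 for $a\le0$.* Here $P=5$. Take $\mu=-\rho$, $f_0=1$ and $s_0=0$. Run (B.2) with $s_l=-zc_l/y_l$, and set $y_0=y_5/\mu$. Induction gives $(-1)^ly_l>0$ and $(-1)^lf_l\ge0$ for $1\le l\le5$, and $|f_{l+1}|=|a||f_l|+|s_l|$.

If $a<0$, then $|f_5|\to|a|^5<1$ as $z\to0$, and $|f_5|\ge|a|^3|s_1|\to\infty$ as $z\to\infty$. If $a=0$, then

$$|f_2|=z,\qquad|f_3|=2,\qquad|f_4|=\frac{9z}{4+z},\qquad|f_5|=\frac{8z}{1+|f_4|}.$$

In both cases $f_5+\rho$ has opposite signs at the ends of a compact interval $I_1\subset(0,\infty)$.

*Small nonzero $e$.* In segment 0, keep $f_0=1$, put $\mu=f_P$ and regard $s_0$ as unknown. For $l\ge1$, take the root $s_l$ near $y_l\ne0$ of $s_l(y_l-s_l)=e^0_l$. The remaining equation is $s_0(y_P/f_P-s_0)=e^0_0$. At the unperturbed solution, its left side has derivative $y_P/f_P\ne0$ in $s_0$. The implicit function theorem gives a closed segment. Put $\rho(e):=-f_P$, and use $\rho(e)$ in place of $\rho$ in the other segments.

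In a backward segment, keep $f_P=z^{-1/2}$ and regard $y_P$ as unknown. Equations (B.3) and (B.4) for $l\ge1$ determine the other entries smoothly. The equation for $l=0$ has left side $s_0y_P/\mu$, whose derivative in $y_P$ at the unperturbed solution is $s_0/\mu\ne0$.

In the forward segment, keep $f_0=z^{-1/2}$ and regard $s_0$ as unknown. The corresponding derivative is $y_P/\mu\ne0$.

The implicit function theorem applies uniformly on the compact intervals $I_1$ and $I_2$. The strict inequalities and nonvanishing conditions in (i)–(iii) persist for small $\epsilon$. □

We now close the segments. A parameter $\delta\in[0,1]$ is included for use in Theorem 6. Extend $f_0,\dots,f_{P-1}$ by $f_{l+P}=\mu f_l$, and put

$$w_l:=\sum_{j\ge0}(1-\delta)^j(f_{l-j}-f_{l-j-1}),\qquad\hat y_l:=y_l+\delta(w_l-w_{l-1}).\tag{B.5}$$

The series converges uniformly on $\mathcal B\times[0,1]$ because $|\mu|>1$ on the compact set $\mathcal B$.

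**Lemma B.3.** *There is $\epsilon'>0$, depending only on $\theta$, with the following property. If $\beta_0-1,\beta_1,\beta_2,\delta\in[0,\epsilon']$ and $\beta_2>0$, then three closed segments with a common $|\mu|>1$ satisfy, for all $l$,*

$$s^i_l\hat y^i_l=\sigma_iC_l,\qquad C_l:=\sum_{i=0}^2\beta_i(s^i_l)^2>0.\tag{B.6}$$

**Proof.** For the segments of Lemma B.2, define

$$E^i_l:=\sigma_i\big(C_l-(s^0_l)^2\big)-\delta s^i_l(w^i_l-w^i_{l-1})\qquad(0\le l<P).$$

These functions are continuous on $\mathcal B$, and $|E^i_l|<\epsilon$ if $\epsilon'$ is small. Hence $e^i_l-E^i_l$ has opposite signs on the faces $e^i_l=\pm\epsilon$. The two gaps have opposite signs on their respective faces.

By the theorem of Miranda (1940), continuous functions with this sign property, one for each coordinate of a box, have a common zero. At that zero all three segments are closed, and (B.4) becomes (B.6) for $0\le l<P$. Positivity of $C_l$ follows from Lemma B.2(iii). Both sides of (B.6) are multiplied by $\mu^2$ in each period, so it holds for all $l$. □

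**Proof of Theorem 3(b).** Put $\eta_+:=1/(1+2\epsilon')$, and choose nodes with $\Lambda=1/\eta_k(A)$. By (A.2), Lemma B.3 applies. Let $i(j)$ be the class of node $j$, and define

$$F_l:=\sum_j\sqrt{|\omega_j|}\,f^{i(j)}_lv_j.\tag{B.7}$$

Define $S_l$, $Y_l$ and $W_l$ in the same way from $s$, $\hat y$ and $w$.

Fix $l$. With $i=i(j)$, put $p_j:=s^i_l/\hat y^i_l=\sigma_i(s^i_l)^2/C_l$. Equation (B.6) gives

$$\sum_j\omega_jp_j=1,\qquad|\omega_j|(\hat y^i_l)^2p_j=C_l\omega_j.$$

Thus $S_l=G(Y_l)$ by Lemma A.3. From (B.2), (B.3) and (B.5),

$$F_{l+1}=aF_l+G(Y_l),\qquad Y_l=mF_l-F_{l-1}+\delta(W_l-W_{l-1}).\tag{B.8}$$

For $\delta=0$, this is (4). Finally, $F_0\ne0$ and $\|F_{l+P}\|=|\mu|\|F_l\|$. □

### B.4. Dependence on the condition number

**Proof of Corollary 5.** Scaling $A$ does not change $G$. Put

$$\xi:=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},$$

so that $\xi>2/\sqrt\kappa$ and $\xi\sqrt\kappa\to2$. For a spectrum in $[1,\kappa]$, the shifted Chebyshev polynomial gives $\eta_k\le1/\cosh k\xi$. This is below $3/5$ when $k\xi>\ln3$, and $\frac12\ln3<0.55$.

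Conversely, let $A$ be diagonal with entries

$$\lambda_j=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\frac{j\pi}k\qquad(0\le j\le k).$$

Applying (A.1) to the Chebyshev polynomial gives $\Lambda=\cosh k\xi$. The barycentric weights of these nodes have equal magnitudes, except that the two end weights are halved (Berrut & Trefethen, 2004). Hence $|\omega_j|\le2\omega_0/\lambda_j$.

The largest even $j\le k$ has $\lambda_j\ge(\kappa+1)/2$, so $0<\omega_j\le4\Lambda/\kappa$. For $k\le\lceil0.44\sqrt\kappa\rceil$, we have $\Lambda\le\cosh0.88+o(1)$, and $\cosh0.88<\sqrt2$. Thus (B.1) holds for large $\kappa$, which proves (a).

For (b), stability follows from $\eta_k(A)\le\eta_{\lfloor k/2\rfloor}(A^2)$ and $\ln3<1.1$. For divergence, let $B^2$ be the matrix above, with condition number $\kappa^2$ and iteration number $\lfloor k/2\rfloor$. Put $A=\operatorname{diag}(B,-B)$. Splitting a polynomial into its even and odd parts gives

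$$\|\pi(A)(Y,Y)\|^2=2\|\pi_{\rm even}(B)Y\|^2+2\|\pi_{\rm odd}(B)Y\|^2.$$

On vectors of the form $(Y,Y)$, therefore, $k$ iterations for $A$ reproduce $\lfloor k/2\rfloor$ iterations for $B^2$, and (a) applies.

For other gains, use the same matrices and compare $1/\cosh k\xi$ with $\eta_-(\theta)$ and $\eta_+(\theta)$. □

### B.5. Closed-loop divergence

**Proof of Theorem 6.** If all $N$ inputs equal $u$, every block of $F$ equals $A(u+x-x_f)$. The subspace of such sequences is invariant under $F_U$, which acts on it as $A$. The algorithm stays in this subspace, so we may take $N=1$ and $D=A$. Moreover, $\Delta x_l=u_l\Delta t$.

Take $\eta_c=1/(1+2\epsilon')$, $\Delta t_c=\epsilon'$ and $\delta=\Delta t$. Using the sequences in (B.7), put

$$u_l:=A^{-1}W_l,\qquad x_l-x_f:=A^{-1}(F_l-W_l).$$

By (B.5), $W_{l+1}-(1-\delta)W_l=F_{l+1}-F_l$, which is the plant equation $\Delta x_l=u_l\Delta t$. Equation (B.8) is then (3). We have therefore obtained a closed-loop solution with a constant set point. The sequence $x_l-x_f$ is not identically zero, since otherwise $u$ and $F$ would vanish. Its norm grows by the factor $|\mu|$ in each period.

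It remains to reach this solution. Let $x_f$ be smooth, zero on $[0,h]$, and constant on each $[t_l,t_l+h]$. The forward difference in $t$ then vanishes, so (2) holds at every sample.

The value $x_f(t_l)$ can be chosen to make $Y_l$ arbitrary. By Lemma A.1(iii), it can therefore make $\Delta u_l$ arbitrary. Choose $x_f(t_1)$ and $x_f(t_2)$ to give $u_3$ and $\Delta u_2$ the required values. Then choose the final value $x_f(t_3)$ to give $x_3-x_f$ the required value. Multiplying the set point by a scalar multiplies the whole response by the same scalar. □

### B.6. Nonlinear problems

**Proof of Proposition 7.** Let $A_l$ be $F_U$ at the $l$th iterate. Let $B_l$ agree with the forward differences on the orthonormal Arnoldi vectors, and with $A_l$ on their orthogonal complement. Then $\|B_l-A_l\|=O(h)$, and the forward difference algorithm is GMRES for $B_l$, as in Ohtsuka (2004, Appendix B.1).

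For small $Z_l$ and $\Delta t$, with $h\le\Delta t$, the algorithm and Taylor's formula give

$$\begin{aligned}Y_l&=\theta F_l+A_l\Delta U_{l-1}+O(\Delta t+Z_l^2),\\\Delta U_l&=\Delta U_{l-1}+B_l^{-1}\big(G(B_l,Y_l)-Y_l\big),\\F_{l+1}&=F_l+A_l\Delta U_l+O(\Delta t+Z_l^2).\end{aligned}\tag{B.9}$$

In particular, $Z_{l+1}\le c_1(Z_l+\Delta t)$.

With $A_l=B_l=A$ constant and no remainders, (B.9) is equivalent to (4). By Theorem 3(a), there is an integer $J$ such that this system reduces $Z$ by a factor of four in $J$ steps, for every $A$ satisfying the hypotheses. We claim that, for some $\delta_1,c_2>0$,

$$Z_l,\Delta t\le\delta_1\quad\Longrightarrow\quad Z_{l+J}\le Z_l/2+c_2\Delta t.\tag{B.10}$$

Otherwise, take a counterexample for $\delta_1=1/n$ and $c_2=n$, for each large $n$. The one-step bound gives $n\Delta t<c_3(Z_l+\Delta t)$, so $\Delta t/Z_l\to0$.

Along a subsequence, all matrices $A_{l+j}$ and $B_{l+j}$ with $0\le j<J$ converge to one symmetric matrix $A$ with $\|A\|,\|A^{-1}\|\le M$. The formula in Lemma A.2 gives $\eta_k(A)\le\eta$.

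Divide (B.9) over these $J$ steps by $Z_l$, and pass to a further subsequence. By Lemma A.1(ii), the limit solves the constant system. Its initial size is one and its size after $J$ steps is at least $1/2$, which is a contradiction.

Iterating (B.10), and using the one-step bound between multiples of $J$, proves the estimate. □

## References

Baker, A. H., Jessup, E. R., & Manteuffel, T. (2005). A technique for accelerating the convergence of restarted GMRES. *SIAM Journal on Matrix Analysis and Applications*, *26*(4), 962–984.

Berrut, J.-P., & Trefethen, L. N. (2004). Barycentric Lagrange interpolation. *SIAM Review*, *46*(3), 501–517.

Botchev, M. A., Sleijpen, G. L. G., & van der Vorst, H. A. (1999). Stability control for approximate implicit time stepping schemes with minimum residual iterations. *Applied Numerical Mathematics*, *31*, 239–253.

Colbrook, M. J., Stepaniants, G., & Townsend, A. (2026). A complete resolution of Forsythe's conjecture: Consequences for restarted Krylov methods and discrete dynamics. arXiv:2609.04659.

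Erdős, P., & Turán, P. (1940). On interpolation III. *Annals of Mathematics*, *41*, 510–553.

Forsythe, G. E. (1968). On the asymptotic directions of the $s$-dimensional optimum gradient method. *Numerische Mathematik*, *11*, 57–76.

Greenbaum, A. (1979). Comparison of splittings used with the conjugate gradient algorithm. *Numerische Mathematik*, *33*, 181–194.

Knyazev, A., Fujii, Y., & Malyshev, A. (2015). Preconditioned continuation model predictive control. arXiv:1506.02583.

Lessard, L., Recht, B., & Packard, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, *26*(1), 57–95.

Liao-McPherson, D., Nicotra, M. M., & Kolmanovsky, I. (2020). Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction. *Automatica*, *117*, 108973.

Liesen, J., & Tichý, P. (2004). The worst-case GMRES for normal matrices. *BIT Numerical Mathematics*, *44*, 79–98.

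Megretski, A., & Rantzer, A. (1997). System analysis via integral quadratic constraints. *IEEE Transactions on Automatic Control*, *42*(6), 819–830.

Miranda, C. (1940). Un'osservazione su un teorema di Brouwer. *Bollettino dell'Unione Matematica Italiana*, *3*, 5–7.

Ohtsuka, T. (2004). A continuation/GMRES method for fast computation of nonlinear receding horizon control. *Automatica*, *40*(4), 563–574.

Shima, R., Ito, Y., & Miyano, T. (2024). Contraction analysis of continuation method for suboptimal model predictive control. arXiv:2409.10970.

Zanelli, A., Tran-Dinh, Q., & Diehl, M. (2021). A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control. *Automatica*, *134*, 109901.
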